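# Discrete-Time Linear Time-Invariant Distributed Observers over All Jointly Connected Switching Networks: An Exact Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time distributed observers and consensus protocols made of identical linear time-invariant nodes, diffusively coupled with normalized weights. We first give a necessary and sufficient condition for such a protocol, of any order, to converge over every jointly connected switching digraph of every size. The condition consists of a bound on the 1-radius of two matrices and a stabilizability test, and it is the same with or without a leader. For an irreducible protocol with an eigenvalue on the unit circle, the bound is equivalent to a positivity property, which gives a converse to the classical convergence theorem for convex averaging. As an application, we prove that it is undecidable whether given marginally stable agents with a given feedback matrix reach consensus over all jointly connected networks. It is also undecidable whether some positive scalar coupling gain makes them do so. Both statements hold for rational data of a fixed order, and the number of followers at which consensus first fails has no computable bound. A formation problem of mobile robots illustrates the criterion.

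## I. Introduction

A distributed observer allows a group of followers to recover the state of a leader system

$$v(t+1)=Sv(t),\qquad v\in\mathbb R^q \tag{1}$$

by communicating with their neighbors. Su and Huang introduced it in continuous time, for static networks in [1] and for jointly connected switching networks in [2]. Liu and Huang [3] gave a discrete-time observer that converges over every jointly connected digraph whenever $\rho(S)\le1$. Like the averaging protocols of [4], [5], their observer needs no knowledge of the size of the network or of the switching signal. We call this property *universality*.

The known convergence results for higher-order agents rely on special structure. The observer in [3] averages the full state, and full-state coupling of agents or controllers also underlies the results for switching digraphs in [6], [7]. Coupling of low rank is allowed in [8] for marginally stable agents over undirected networks. In continuous time, [9] treats unstable agents over undirected networks with a gain that depends on the network, and [10] gives a necessary and sufficient condition when the system matrix commutes with the coupling matrices. It is also known that higher-order protocols can lose stability as a static network grows [11]. These results leave two basic questions open: which linear protocols are universal, and can universality be checked?

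We answer both questions for identical, diffusively coupled, linear time-invariant nodes in discrete time. Let $A$ be the node matrix and $K$ the coupling matrix. Theorem 1 shows that universality is equivalent to a bound on the 1-radius of $(A-K,K)$ together with a stabilizability test. No symmetry, commutativity, or rank condition is assumed. For an irreducible pair in which $A$ has an eigenvalue on the unit circle, Theorem 2 turns the bound into a positivity condition. Theorem 3 specializes this to scalar messages.

We then show that universality cannot be checked by any algorithm. Theorem 4 encodes an undecidable problem on matrix products into marginally stable agents of fixed order. The smallest network on which these agents fail has, up to an additive constant, as many followers as the shortest witness has letters. Theorem 5 deduces undecidability, even when a scalar coupling gain may be tuned.

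The closest precedent for Theorem 1 is the necessity of the $\ell^1$ small-gain condition for time-varying uncertainty [12]. Here the uncertainty is memoryless, nonnegative, and jointly connected, and the case of interest lies on the boundary of the small-gain condition. Extremal norms for the 1-radius and their relation to invariant cones are due to Protasov [13], [14], who also showed that the existence of a common invariant cone is undecidable. Boundedness of the products of two given matrices is undecidable [15], [16], whereas consensus for a given finite set of stochastic matrices is decidable [17]. The use of network size to bound the length of a computation recalls the result of Apt and Kozen [18] on concurrent programs.

Section II collects the technical lemmas, and Section III characterizes universal observers. Section IV applies these ideas to the leader-following consensus problem. Section V gives an example, and Section VI concludes.

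*Notation.* $\rho(\cdot)$ is the spectral radius, $\otimes$ the Kronecker product, and $\|\cdot\|$ the Euclidean norm or its induced norm. $\|\cdot\|_\infty$ is the largest absolute row sum, and $\operatorname{col}(\cdot)$ stacks its arguments. A matrix is Schur if its spectral radius is less than one, and marginally stable if its powers are bounded. The length of a word $w$ is $|w|$.

## II. Some Technical Lemmas

A *network* is a switching digraph on the nodes $0,1,\dots,N$ with no edge entering the leader node $0$ (see the Appendix). It is *jointly connected* if, for some $T\ge0$, the union of any $T+1$ consecutive digraphs is connected. As in [3], the normalized weights are

$$\omega_{ii}(t)=\frac1{1+\sum_{j}a_{ij}(t)},\qquad \omega_{ij}(t)=a_{ij}(t)\,\omega_{ii}(t),\quad j\ne i .$$

Put $\bar\Omega_t=[\omega_{ij}(t)]_{i,j=0}^N$ and $\Lambda_t=[\omega_{ij}(t)]_{i,j=1}^N$. Every nonnegative matrix with positive diagonal and row sums at most one is the matrix $\Lambda$ of some digraph.

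For $F,K\in\mathbb C^{d\times d}$, let $A=F+K$ and consider

$$x(t+1)=\mathcal M(\Lambda_t)x(t),\qquad \mathcal M(R)=I_N\otimes F+R\otimes K . \tag{2}$$

Equivalently, $x_i(t+1)=Ax_i+K\sum_{j=0}^N\omega_{ij}(x_j-x_i)$ with $x_0=0$. The pair $(F,K)$ is *universal* if all solutions of (2) tend to zero for every $N$ and every jointly connected network.

A pair is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb C^d$. In a suitable basis, any pair is block upper triangular with irreducible diagonal pairs, which we call its *factors*.

Let $M_0=F$ and $M_1=K$. For $w\in\{0,1\}^n$, let $M_w=M_{w_n}\cdots M_{w_1}$, the empty product being $I$. Define

$$\gamma=\lim_{n\to\infty}\Big(\sum_{|w|=n}\|M_w\|\Big)^{1/n}.$$

This is twice the 1-radius of the pair. By submultiplicativity, the limit exists and $\sum_{|w|=n}\|M_w\|\ge\gamma^n$. Also, $\rho(A)\le\gamma$. We will use two assumptions.

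**Assumption 1.** $\gamma\le1$.

**Assumption 2.** For every factor $(F',K')$ and every $k\ge1$, the pair $((F'+K')^k,K')$ is stabilizable.

We quote three classical results.

**Proposition 1.**

1. (Burnside [19]) If $(F,K)$ is irreducible, the matrices $M_w$ span $\mathbb C^{d\times d}$.
2. (Berger–Wang [20]) If all products formed from a finite set of matrices have spectral radius at most one, then, for each $r>1$, the products of length $n$ have norm $O(r^n)$.
3. (Skolem–Mahler–Lech [21]) A complex linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression.

For an irreducible pair, choose $l_0$ such that the $M_w$ with $|w|\le l_0$ span $\mathbb C^{d\times d}$. For each nonzero matrix $Y$ with $d$ columns, there is then $c>0$ such that

$$\sum_{|w'|,|w''|\le l_0}\|YM_{w'}XM_{w''}y\|\ge c\,\|X\|\,\|y\| \tag{3}$$

for all $X\in\mathbb C^{d\times d}$ and $y\in\mathbb C^d$. Indeed, the left side is continuous and positive on the compact set $\|X\|=\|y\|=1$.

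The first lemma is known from the theory of the 1-radius [13]. We include a proof for completeness.

**Lemma 1.** (i) The number $\gamma$ is the largest of the corresponding numbers of the factors. (ii) If $(F,K)$ is irreducible and $\gamma\le1$, there is a norm $\nu$ such that

$$\nu(Fy)+\nu(Ky)\le\nu(y),\qquad y\in\mathbb C^d. \tag{4}$$

*Proof:* For $r>\gamma$, the norm $\nu_r(y)=\sum_w r^{-|w|}\|M_wy\|$ satisfies $\nu_r(Fy)+\nu_r(Ky)\le r\nu_r(y)$.

*Part (i).* The diagonal blocks of $M_w$ are the corresponding products of the factors, so $\gamma$ is at least the maximum. Let $r$ exceed the maximum, and let $\epsilon>0$. Adding the norms $\nu_r$ of the factors with rapidly increasing weights gives a norm with $\nu(Fy)+\nu(Ky)\le(r+\epsilon)\nu(y)$. Iterating this inequality gives $\gamma\le r+\epsilon$.

*Part (ii).* Scale $\nu_r$ to have maximum one on the Euclidean unit sphere. By the Arzelà–Ascoli theorem, these norms converge along a sequence $r\downarrow1$ to a nonzero seminorm satisfying (4). Its kernel is invariant under $F$ and $K$, and is therefore zero. □

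**Lemma 2.** Suppose $(A^k,K)$ is stabilizable for all $k\ge1$. If a row vector $\ell$ satisfies $\ell A^tK=0$ for infinitely many $t$, then $\ell A^t\to0$.

*Proof:* The sequence $\|\ell A^tK\|^2$ is a linear function of $(A\otimes\bar A)^t$, so it is a linear recurrence sequence. By Proposition 1, there are $a\ge0$ and $k\ge1$ with $\ell A^a(A^k)^sK=0$ for all $s\ge0$. Stabilizability gives $\ell A^{a+ks}\to0$, and hence $\ell A^t\to0$. □

**Lemma 3.** Under Assumptions 1 and 2, system (2) is exponentially stable over every jointly connected network.

*Proof:* A cascade of exponentially stable systems with bounded coupling is exponentially stable, so we may assume that the pair is irreducible. Lemma 1, applied to the transposed pair, gives a norm on row vectors with

$$\nu(\ell F)+\nu(\ell K)\le\nu(\ell). \tag{5}$$

Let $V(\ell_1,\dots,\ell_N)=\sum_i\nu(\ell_i)$. Write $[i,\ell]$ for the row vector with $\ell$ in block $i$ and zeros elsewhere. Then

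$$[i,\ell]\mathcal M(\Lambda)=\omega_{ii}[i,\ell A]+(1-\omega_{ii})[i,\ell F]+\sum_{j\ne0,i}\omega_{ij}[j,\ell K]. \tag{6}$$

The values of $V$ at the terms on the right add up to at most

$$\nu(\ell F)+(1-\omega_{i0})\nu(\ell K)\le\nu(\ell)-\omega_{i0}\nu(\ell K). \tag{7}$$

Thus right multiplication by $\mathcal M(\Lambda)$ does not increase $V$.

Call a sequence of digraphs of the given network *admissible* if any $T+1$ consecutive members have a connected union. This property is preserved by reversal. Hence every transition matrix of (2) has the form $\mathcal M(\Lambda^{(1)})\cdots\mathcal M(\Lambda^{(n)})$ for an admissible sequence. There are finitely many such products for each $n$, so it suffices to find one $n$ for which they all have induced $V$-norm less than one.

Suppose there is no such $n$. The unit ball of $V$ is the convex hull of the vectors $[i,\ell]$ with $\nu(\ell)=1$. By compactness, there are an infinite admissible sequence and one such vector whose value of $V$ never decreases along it. Call $[i,\ell]$ *persistent at $s$* if $\ell\ne0$ and

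$$V\big([i,\ell]\mathcal M(\Lambda^{(s)})\cdots\mathcal M(\Lambda^{(n)})\big)=\nu(\ell)\quad\text{for all }n\ge s .$$

For a persistent vector, there is no loss in (6) and (7) at step $s$. Therefore

- $\nu(\ell A)=\nu(\ell)$, because $\omega_{ii}>0$;
- $\omega_{i0}\,\ell K=0$;
- every nonzero term on the right of (6) is persistent at $s+1$.

In particular, $[i,\ell A^t]$ is persistent at $s+t$, and $\nu(\ell A^t)$ is constant. By Lemma 2, $\ell A^tK\ne0$ for all large $t$. Consequently, if an edge $(j,i)$ occurs infinitely often, then $j\ne0$ and node $j$ also carries a persistent vector at some time. However, the edges that occur infinitely often contain a path from $0$ to $i$. Following this path backward gives a contradiction. □

**Lemma 4.** If $\gamma>1$, then (2) has an exponentially growing solution over some periodic network that has unit weights and is connected at every instant.

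*Proof:* By Lemma 1, we may assume that the pair is irreducible, since the eigenvalues of the period map of a factor are eigenvalues of the full period map. If $K=0$, then $d=1$ and $|F|>1$, and the claim is clear. Let $K\ne0$.

*Step 1.* Take $Y=K$ and $X=M_w$ in (3), and sum over $|w|=n$. The result is at least $c\gamma^n\|y\|$, while the number of pairs $(w',w'')$ is fixed. Fix a large $n$ and let $L=n+2l_0$. Then, for every $y$, there is $l\le L$ such that

$$\sum_{|w|=l}\|KM_wy\|\ge16d\,\|y\|. \tag{8}$$

*Step 2.* Index the followers by $\{0,1\}^L$. Let $o$ be the zero word, and pad shorter words with zeros. Let $R_k$ be the permutation matrix that flips the $k$th bit. For a set $J$ of followers, let $R_J$ have entry one at $(i,o)$ for $i\in J$, and zeros elsewhere.

Given a state $x$, put $y=Kx_o$ and choose $l$ by (8). Let $J\subseteq\{0,1\}^l$, and apply $\mathcal M(R_J),\mathcal M(R_1),\dots,\mathcal M(R_l)$ in this order. The resulting state $x'$ satisfies

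$$Kx'_o=\sum_{|w|=l}KM_wFx_w+\sum_{w\in J}KM_wy .$$

By choosing one of the $2d$ real coordinates and one sign, we obtain from (8) a set $J$ for which the last sum has norm at least $4\|y\|$. Either this set or the empty set gives $\|Kx_o'\|\ge2\|Kx_o\|$.

Repeating the procedure produces exponential growth. By Proposition 1, some finite product of these matrices $\mathcal M(R)$ has spectral radius greater than one.

*Step 3.* In this product, replace each $R$ by $\Lambda=(1-2/b)R+I/b$. For a large integer $b$, the spectral radius still exceeds one. Repeating the product gives a periodic network whose weights $\omega_{ij}$ are multiples of $1/b$, with $\omega_{ii}>0$ and $\omega_{i0}>0$.

Now replace every node, including node $0$, by $b$ followers. The copies of node $0$ listen only to the leader and start at zero. For $i\ge1$, each copy of $i$ listens, with unit weights, to $b\omega_{ij}$ copies of each $j\ne i$ and to $b\omega_{ii}-1$ other copies of $i$. Its nonzero normalized weights all equal $1/b$. The new network is connected at every instant, and copies with equal initial states reproduce the growing solution. □

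## III. Universal Distributed Observers

### A. Convergence Criterion

Consider the following observer candidate for the leader (1):

$$\xi_i(t+1)=A\xi_i+B\sum_{j=0}^N\omega_{ij}(t)(C\xi_j-C\xi_i),\qquad \eta_i=D\xi_i,\quad i=1,\dots,N. \tag{9}$$

Here $\xi_i\in\mathbb R^d$, the message $C\xi_i$ belongs to $\mathbb R^p$, and $\xi_0=Xv$, where $AX=XS$ and $DX=I_q$. The errors $x_i=\xi_i-Xv$ satisfy (2) with $K=BC$ and $F=A-BC$. If this pair is universal, we call (9) a *universal distributed observer*. In that case, $\eta_i-v\to0$.

For the leaderless problem, we allow edges to enter node $0$. A switching digraph is *jointly rooted* if, for some $T$, each union of $T+1$ consecutive digraphs has a node from which all others are reachable.

**Theorem 1.** For any pair $(F,K)$, the following statements are equivalent.

(a) The pair is universal.

(b) All solutions of (2) tend to zero over every periodic jointly connected network with unit weights.

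(c) Assumptions 1 and 2 hold.

(d) Over every jointly rooted switching digraph, all solutions of

$$x_i(t+1)=Ax_i+K\sum_{j=0}^N\omega_{ij}(t)(x_j-x_i),\qquad i=0,\dots,N$$

satisfy $x_i-x_j\to0$ for all $i,j$.

When these statements hold, the convergence is exponential over each network.

*Proof:* Lemma 3 shows that (c) implies (a), with exponential convergence. Clearly, (a) implies (b).

Suppose (b) holds. Lemma 4 gives Assumption 1. Now let a single follower hear the leader once every $k$ steps. Then $(A-K/2)A^{k-1}$ is Schur, and the same holds in each factor. If Assumption 2 failed, some factor would have a row vector $\ell\ne0$ with $\ell K=0$, $\ell A^k=\theta\ell$, and $|\theta|\ge1$. This would give $\ell(A-K/2)A^{k-1}=\theta\ell$, a contradiction. Hence (c) holds.

Statement (d) contains (a) as the case where node $0$ has no neighbors and starts at zero. Conversely, the differences $x_{ij}=x_i-x_j$ in (d) satisfy

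$$x_{ij}(t+1)=Fx_{ij}+K\sum_{k,l}\omega_{ik}\omega_{jl}\,x_{kl},\qquad x_{kk}=0.$$

This is system (2) for a network whose followers are the pairs $(i,j)$ with $i\ne j$, all pairs $(k,k)$ being merged into the leader. If $k$ is a root of a union digraph, we can go from $(k,k)$ to $(i,k)$ and then to $(i,j)$, because the diagonal weights are positive. This network is therefore jointly connected, and (a) implies (d). □

**Remark 1.** For the observer of [3], $F=0$ and $K=S$. Then $\gamma=\rho(S)$ and Assumption 2 always holds, so Theorem 1 of [3] is recovered. In general, applying Lemmas 3 and 4 to $(F/r,K/r)$ shows that $\gamma$ is the supremum of the exponential growth rates of (2) over all jointly connected networks.

### B. Positivity of Universal Observers

Part (i) of the next theorem is a complex variant of the cone criterion in [14]. Part (ii) uses an extreme-point argument familiar from the theory of $L$-summands [22].

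**Theorem 2.** (i) Let $(F,K)$ be irreducible, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|=1$. Then Assumption 1 holds if and only if $\lambda$ has a right eigenvector $\phi$ and a left eigenvector $\psi$ such that $\psi\phi=1$ and

$$\pi(w):=\lambda^{-|w|}\psi M_w\phi\ge0\quad\text{for all words }w. \tag{10}$$

In this case, $F/\lambda$ and $K/\lambda$ preserve a closed pointed convex cone that spans $\mathbb C^d$.

(ii) For any universal pair, the number of eigenvalues of $A$ on the unit circle, counted with algebraic multiplicity, is at most $\operatorname{rank}K$.

*Proof:* *Part (i).* Dividing both matrices by $\lambda$, we may assume $\lambda=1$.

If (10) holds, then $\sum_{|w|=n}|\psi M_w\phi|=\psi A^n\phi=1$ for all $n$. By (3) with $Y=\psi$ and $y=\phi$, the sums $\sum_{|w|=n}\|M_w\|$ are bounded. Hence $\gamma\le1$.

Conversely, take the norm in (4) and an eigenvector with $\nu(\phi)=1$. Choose a row vector $\psi$ with $\psi\phi=1$ and $|\psi y|\le\nu(y)$ for all $y$. Then

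$$1=\sum_{|w|=n}\psi M_w\phi\le\sum_{|w|=n}\nu(M_w\phi)\le1 .$$

Thus every $y=M_w\phi$ satisfies $\psi y=\nu(y)$ and gives equality in (4). It follows that $\psi Ay=\psi y$. These vectors span $\mathbb C^d$, so $\psi A=\psi$, and (10) holds. The closed convex cone they generate is invariant. It is pointed because $\psi y=\nu(y)$ throughout it.

*Part (ii).* The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so we may assume irreducibility. Use the norm in (5), which $A$ does not increase. The eigenvalues of $A$ on the unit circle are then semisimple. Let $E$ be the span of their left eigenvectors, and let $\Pi$ be the corresponding spectral projection. A subsequence of the powers of $A$ converges to $\Pi$. Hence $\Pi$ does not increase $\nu$, and $A$ is an isometry of $E$.

If $\ell$ is an extreme point of the unit ball of $E$, then so is $\ell A=\ell F\Pi+\ell K\Pi$. Together with (5), this forces

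$$\ell K\Pi=\nu(\ell K)\,\ell A .$$

Choose a basis $\ell_1,\dots,\ell_e$ of $E$ consisting of extreme points. By Lemma 2, all $\ell_aA^tK$ are nonzero for large $t$. The vectors $\ell_aA^tK\Pi$ are then nonzero multiples of the independent vectors $\ell_aA^{t+1}$. Therefore $\operatorname{rank}K\ge e$. □

**Remark 2.** The numbers $\pi(w)$ form the law of a stationary binary process. If $x(0)=s\otimes\phi$, then

$$(I_N\otimes\psi)x(t)=\lambda^t\sum_{|w|=t}\pi(w)\,\Lambda_{t-1}^{w_t}\cdots\Lambda_0^{w_1}s .$$

Thus, in a rotating frame, each such mode performs ordinary convex averaging at random instants. In this sense, the convexity assumed in [5] is necessary. By Part (ii), a universal observer (9) also needs $p\ge q$ when all eigenvalues of $S$ lie on the unit circle. The observer of [3] attains this bound.

**Theorem 3.** Let $(A,B,C)$ be real, controllable, and observable, with $p=1$ and $A$ not Schur. Put $h_k=C(A-BC)^{k-1}B$. Then $(A-BC,BC)$ is universal if and only if both of the following hold:

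1. $A$ has exactly one eigenvalue $\lambda$ with $|\lambda|\ge1$, counted with multiplicity, and $\lambda=\pm1$;
2. $\lambda^kh_k\ge0$ for all $k\ge1$.

*Proof:* A common invariant subspace either lies in $\ker C$ or contains $B$, so the pair is irreducible. Condition 1 is necessary by $\rho(A)\le\gamma$ and Theorem 2(ii). Assume it from now on. Controllability then gives Assumption 2. Replacing $(A,B)$ by $(-A,-B)$ if needed, we take $\lambda=1$. It remains to show that (10) is equivalent to $h_k\ge0$ for all $k$.

Suppose (10) holds. The number $\psi K\phi=(\psi B)(C\phi)$ is nonzero, and hence positive. Since $\psi KF^{k-1}K\phi=h_k\,\psi K\phi$, we obtain $h_k\ge0$.

Conversely, let $h_k\ge0$ and $H(z)=C(zI-F)^{-1}B=\sum_kh_kz^{-k}$. We have

$$\det(zI-A)=\det(zI-F)\,(1-H(z)).$$

Every eigenvalue of $F$ is a pole of $H$, and $|H(z)|\le H(|z|)$ for $|z|>\rho(F)$. If $\rho(F)\ge1$, then $H(r)=1$ for some $r>\rho(F)$, which contradicts Condition 1. Thus $F$ is Schur and $H(1)=1$.

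Now $\phi=\sum_{j\ge0}F^jB$ and $\psi=\sum_{j\ge0}CF^j$ are eigenvectors of $A$ for the eigenvalue one. Each $\psi M_w\phi$ is a sum of products of the $h_k$, and $\psi\phi=\sum_kkh_k>0$. Normalizing $\psi$ gives (10). □

**Remark 3.** For rational data, the test in Theorem 3 is algorithmically equivalent to the positivity problem for linear recurrence sequences [23]. The theorem gives one reduction. For the other, given a rational recurrence sequence $(g_k)_{k\ge1}$, choose a small rational $\epsilon>0$ and put $h_{k+1}=\epsilon^kg_k$ and $h_1=1-\sum_{k\ge2}h_k>0$. Take a minimal realization $(F,B,C)$ of $H$. Then $F+BC$ has the eigenvalue one. If all $g_k\ge0$, this is the only zero of $1-H$ in $|z|\ge1$, and it is simple. Hence the pair is universal exactly when all $g_k\ge0$.

## IV. An Application

Condition (10) involves the signs of infinitely many matrix products. We now show that no algorithm can replace it.

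### A. Problem Formulation

Consider a leader $z_0(t+1)=Az_0(t)$ and the followers

$$z_i(t+1)=Az_i+Bu_i,\qquad u_i=\mu C\sum_{j=0}^N\omega_{ij}(t)(z_j-z_i), \tag{11}$$

where $C$ is a feedback matrix and $\mu>0$ is a coupling gain. With $K=BC$, the errors $x_i=z_i-z_0$ satisfy (2) for the pair $(A-\mu K,\mu K)$. *Consensus* means that $x(t)\to0$ for all initial states. Let $N^*(\mu)$ be the least $N$ for which consensus fails over some jointly connected network, with $N^*(\mu)=\infty$ if there is no such $N$.

**Problem 1.** Given $(A,B,C)$, find $\mu>0$ such that $N^*(\mu)=\infty$.

We quote the following result, labeling its two letters $3$ and $4$ for later use.

**Proposition 2** ([16])**.** There is an integer $m$ for which the following problem is undecidable. Given $G_3,G_4\in\mathbb Q^{m\times m}$ and $\alpha,\beta\in\mathbb Q^m$, determine whether

$$f(\mathbf k)=\alpha^TG_{k_1}\cdots G_{k_r}\beta$$

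is negative for some finite string $\mathbf k=(k_1,\dots,k_r)$ over $\{3,4\}$.

This is the strict threshold problem for two-letter probabilistic automata of fixed dimension, with one added coordinate holding the threshold. Let $r^*\le\infty$ be the least length of a string with $f(\mathbf k)<0$. Strings of length at most two can be checked directly, so we may restrict attention to instances with $r^*\ge3$.

### B. Undecidability of the Problem

We first show how a single negative product destabilizes a small network.

**Lemma 5.** Suppose $A^n\to\phi\psi$, where $\phi$ is a real column, $\psi$ is a real row, and $\psi\phi=1$. Suppose also that $\psi M\phi<0$ for

$$M=KA^{k_1-1}KA^{k_2-1}\cdots KA^{k_j-1}K,\qquad k_1,\dots,k_j\ge1.$$

Then $N^*(\mu)\le j+2$ for every $\mu>0$.

*Proof:* We use unit weights. If $A-\mu K/2$ is not Schur, consensus already fails for one follower. Otherwise, let $N=j+2$ and repeat the following two stages periodically.

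In the first stage, the edges $(0,1)$ and $(N,i)$, $1<i<N$, are present for $n$ steps. In the limit $n\to\infty$, this stage ends with $x_1=0$ and $x_2=\dots=x_N=\theta\phi$, where $\theta$ is the initial value of $\psi x_N$.

In the second stage, the edges $(1,2),(2,3),\dots,(N-1,N)$ appear for one step each, at instants separated by $k_j,\dots,k_1$. The leader is not heard and $A\phi=\phi$, so the deviations $x_i-\theta\phi$ obey the same equations as the $x_i$. Initially, the only nonzero deviation is $-\theta\phi$, at follower 1. It is relayed along the path, and the stage ends with

$$\psi x_N=\big(1-(\mu/2)^{j+1}\psi M\phi\big)\theta .$$

The limiting period map therefore has an eigenvalue greater than one. For large finite $n$, the period map has spectral radius greater than one. The network is jointly connected, since each period contains the path $0,1,\dots,N$. □

We now construct agents from an instance of Proposition 2. Positive rational scalings preserve the signs of $f$, so we may assume $\|G_3\|,\|G_4\|\le1/4$ and $\|\alpha\|\|\beta\|\le2^{-8}$. Then

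$$\sum_{\mathbf k}|f(\mathbf k)|\le2^{-7}. \tag{12}$$

Let $p=m+2$, $\bar\alpha=\operatorname{col}(1,-1,\alpha)$, and $\bar\beta=\operatorname{col}(1,1,\beta)$. For $k$ in $\mathcal I=\{3,4\}\cup\{6,7,8,\dots\}$, define

$$H_k=\begin{cases}2^{-k}\operatorname{diag}(1,1,G_k),&k=3,4,\\ 2^{-k}\operatorname{diag}(1,0,0_{m\times m}),&k\ge6.\end{cases}$$

Note that $\sum_{k\in\mathcal I}\|H_k\|<1/4$. For a string $\mathbf k$ over $\mathcal I$, possibly empty, let $\tau(\mathbf k)$ be the sum of its entries. Call the string *slow* if some entry is at least six. Then

$$g(\mathbf k):=\bar\alpha^TH_{k_1}\cdots H_{k_r}\bar\beta=\begin{cases}2^{-\tau(\mathbf k)},&\mathbf k\text{ slow},\\ 2^{-\tau(\mathbf k)}f(\mathbf k),&\text{otherwise.}\end{cases}$$

The sum $\sum_{\mathbf k}g(\mathbf k)=\bar\alpha^T(I-\sum_{k\in\mathcal I}H_k)^{-1}\bar\beta$ is a computable rational number, and it is at least $2^{-6}-2^{-7}>0$. Let $\kappa$ be its reciprocal, and put

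$$H_1=H_2=0,\qquad H_5=\kappa\bar\beta\bar\alpha^T .$$

Let $Z$ be the $6\times6$ matrix with ones on the subdiagonal, $Z_{66}=1/2$, and zeros elsewhere. Finally, set

$$F=Z\otimes I_p,\quad B=\operatorname{col}(I_p,0,\dots,0),\quad C=[H_1\ \cdots\ H_6],\quad A=F+BC. \tag{13}$$

These matrices are rational, $F$ is Schur, and $CF^{k-1}B=H_k$ for all $k\ge1$.

The entries of a string will represent the times between successive transmissions. In a small network, a long chain of transmissions must revisit a node. Waiting at that node instead gives a slow string, whose positive contribution outweighs all the negative ones.

**Theorem 4.** Suppose $3\le r^*\le\infty$. Then the matrix $A$ in (13) is marginally stable, and

(i) $N^*(\mu)\ge r^*-1$ for $0<\mu\le1$;

(ii) $N^*(\mu)\le r^*+4$ for every $\mu>0$.

*Proof:* *Part (i).* Using a gain $\mu\le1$ amounts to using gain one with $(1-\mu)I+\mu\Lambda_t$ in place of $\Lambda_t$. This does not change the edges, so we may take $\mu=1$. Fix a jointly connected network with $N\le r^*-2$.

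*Step 1: reduction to scalar signals.* Let $y=(I_N\otimes C)x$ and $s=(I_N\otimes\bar\alpha^T)y$. Omitting terms with negative time arguments, we obtain from (2)

$$y(t)=(I_N\otimes CF^t)x(0)+\kappa(\Lambda_{t-5}\otimes\bar\beta)s(t-5)+\sum_{k\in\mathcal I}(\Lambda_{t-k}\otimes H_k)y(t-k). \tag{14}$$

For $\theta>1$ close to one, the last sum is a contraction of $y$ in the norm $\sup_t\theta^t\max_i\|y_i(t)\|$. Substituting (14) repeatedly into that sum gives

$$s(t)=e(t)+\sum_{n=5}^tP_n(t)s(t-n), \tag{15}$$

where $e(t)$ decays exponentially. Here $P_n(t)$ is the lower right $N\times N$ block of

$$\bar P_n(t)=\kappa\sum_{\tau(\mathbf k)=n-5}g(\mathbf k)W_{\mathbf k}(t),$$

$$W_{\mathbf k}(t)=\big(\bar\Omega_{t-k_1}\bar\Omega_{t-k_1-k_2}\cdots\bar\Omega_{t-\tau(\mathbf k)}\big)\bar\Omega_{t-\tau(\mathbf k)-5}.$$

The product in parentheses is $I$ for the empty string. Each $W_{\mathbf k}(t)$ is stochastic, so every row of $\bar P_n(t)$ has the sum

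$$c_n=\kappa\sum_{\tau(\mathbf k)=n-5}g(\mathbf k).$$

The numbers $c_n$ decay exponentially, and $\sum_nc_n=1$.

*Step 2: nonnegativity.* We claim that, entrywise,

$$\bar P_n(t)\ge\kappa\,2^{4-n}\sum_{\substack{\tau(\mathbf k)=n-5\\ \mathbf k\text{ slow}}}W_{\mathbf k}(t). \tag{16}$$

We prove this for arbitrary stochastic matrices of size $N+1$. Both sides are affine in the matrix of each instant separately. It therefore suffices to consider stochastic matrices with entries zero and one, that is, maps of $\{0,\dots,N\}$ into itself.

Fix an entry $(i,j)$. The claim is clear unless some string with $f(\mathbf k)<0$ and $\tau(\mathbf k)=n-5$ takes $i$ to $j$. Such a string has length $r\ge N+2$. Let $i_0=i$, and let $i_a$ be the node reached after its first $a$ maps. Two of $i_0,\dots,i_{r-1}$ coincide, say $i_a=i_b$ with $a<b$.

Replace the entries $k_{a+1},\dots,k_{b+1}$ by their sum, which is at least six. This removes the maps numbered $a+1,\dots,b$ and leaves all the others at the same instants. The new string is slow, has the same sum, and takes $i$ to $j$.

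Thus the number $Q$ of slow strings contributing to this entry is at least one. By (12), the entry of $\bar P_n(t)$ is at least

$$\kappa\,2^{5-n}(Q-2^{-7})\ge\kappa\,2^{4-n}Q .$$

This proves (16). In particular, $\|P_n(t)\|_\infty\le c_n$.

*Step 3: contraction.* Let $n_1=N(T+6)+11$ and $t\ge n_1$. Consider the time windows

$$\{t-l(T+6),\dots,t-l(T+6)+T\},\qquad l=1,\dots,N.$$

Fix a follower $i$ and put $U_0=\{i\}$. Let $U_l$ consist of $U_{l-1}$ and all its neighbors during the $l$th window. By joint connectivity, these sets grow strictly until they contain node $0$. Hence $0\in U_N$.

We can therefore choose one instant in each window so as to move from $i$ to $0$, at each instant either staying in place or moving to a neighbor. Together with $t-n_1+5$, these instants define a string with sum $n_1-5$ whose entries are all at least six. For this string, $[W_{\mathbf k}(t)]_{i0}\ge\omega_{\min}^N$, where $\omega_{\min}$ is the least positive normalized weight.

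By (16), $\sup_t\|P_{n_1}(t)\|_\infty<c_{n_1}$. Consequently, for $\theta>1$ close to one,

$$\sum_n\theta^n\sup_{t\ge n}\|P_n(t)\|_\infty<1 .$$

By (15), $s$ decays exponentially. So does $y$ by (14), and so does $x$ because $F$ is Schur. This proves Part (i).

*Marginal stability.* Since $r^*\ge3$, inequality (16) applies with $N=1$. It shows that $c_n\ge0$ for all $n$, and that $c_n>0$ for $n\ge11$. On a neighborhood of $|z|\ge1$,

$$\det(zI-A)=\det(zI-F)\,\det\Big(I-\sum_{k\in\mathcal I}H_kz^{-k}\Big)\Big(1-\sum_nc_nz^{-n}\Big).$$

The first two factors do not vanish for $|z|\ge1$. The third vanishes there only at $z=1$, and this zero is simple. Hence $A^n\to\phi\psi$ for real eigenvectors with $\psi\phi=1$.

*Part (ii).* Let $r^*<\infty$. With $H(z)=\sum_{k\ge1}H_kz^{-k}$, we have $C(zI-A)^{-1}B=H+H^2+\cdots$ for large $|z|$. Since $H_1=H_2=0$, it follows that $CA^{k-1}B=H_k$ for $k\le5$.

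From $\phi=(I-F)^{-1}BC\phi$, we obtain $C\phi\ne0$ and $C\phi=H(1)C\phi$. If $\bar\alpha^TC\phi=0$, then $C\phi$ would be fixed by the contraction $\sum_{k\in\mathcal I}H_k$, which is impossible. The same argument on the left gives $\psi B\bar\beta\ne0$. Thus $\chi=(\psi B\bar\beta)(\bar\alpha^TC\phi)$ is nonzero.

Choose $\mathbf k$ of length $r^*$ with $f(\mathbf k)<0$. In Lemma 5, the strings $(5)$ and $(5,\mathbf k,5)$ give, respectively,

$$\psi M\phi=\kappa\chi\qquad\text{and}\qquad\psi M\phi=\kappa^2\chi\,g(\mathbf k).$$

These numbers have opposite signs, so one of them is negative. Lemma 5 yields $N^*(\mu)\le r^*+4$. □

**Theorem 5.** There are fixed dimensions $d$ and $p$ such that the following hold for rational triples $(A,B,C)$ of these dimensions with $A$ marginally stable.

(i) It is undecidable whether (11) with $\mu=1$ achieves consensus over all jointly connected networks.

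(ii) It is undecidable whether Problem 1 is solvable.

(iii) No computable function of $(A,B,C)$ bounds $N^*(1)$ for all triples for which $N^*(1)$ is finite.

*Proof:* Take $p=m+2$ and $d=6p$, and use the construction (13). By Theorem 4, if $r^*=\infty$, then $\mu=1$ solves Problem 1. If $r^*<\infty$, no $\mu>0$ solves it. Proposition 2 now gives (i) and (ii).

A computable bound on $N^*(1)$ would bound every finite $r^*$, because $r^*\le N^*(1)+1$. A finite search would then decide the problem in Proposition 2. This proves (iii). □

**Remark 4.** Taking $S=A$ and $X=D=I$ shows that universality of the observer (9) is undecidable. By Theorem 1, Parts (i) and (ii) also hold for leaderless consensus, and for periodic networks with unit weights. The theorem concerns a given feedback matrix, up to a scalar gain. It does not restrict designs in which the whole controller may be chosen, such as the one in [3].

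## V. An Example

Consider a formation of mobile robots subject to drag. Along each axis, let $y_i$ be the position of robot $i$ minus its desired offset, and let $w_i$ be its velocity:

$$w_i(t+1)=\delta w_i(t)+u_i(t),\qquad y_i(t+1)=y_i(t)+w_i(t+1),\qquad 0<\delta<1 .$$

The leader has $u_0=0$. The followers measure only relative positions and use $u_i=\mu\sum_j\omega_{ij}(t)(y_j-y_i)$ with $\mu>0$. Theorem 3 applies with

$$A=\begin{bmatrix}1&\delta\\0&\delta\end{bmatrix},\qquad B=\mu\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$

$$\sum_{k\ge1}h_kz^{-k}=\frac{\mu z}{z^2-(1+\delta-\mu)z+\delta}.$$

If both poles are positive, all $h_k$ are positive. If both are negative, then $h_2<0$. If they are $\sqrt\delta\,e^{\pm\mathrm i\varphi}$ with $0<\varphi<\pi$, then $h_k$ has the sign of $\sin k\varphi$, which is negative for some $k$. Therefore the formation is achieved over all jointly connected networks if and only if

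$$\mu\le(1-\sqrt\delta)^2 .$$

For comparison, consider a connected static network, for which every eigenvalue $\zeta$ of $\Lambda$ satisfies $|\zeta|<1$. An eigenvalue $z$ of $F+\zeta K$ satisfies

$$\frac\mu{1-\delta}\Big(\frac1{z-1}-\frac\delta{z-\delta}\Big)=-\frac1{1-\zeta}.$$

The right side has real part less than $-1/2$. For $|z|\ge1$, the left side has real part at least $-\mu(1+\delta)/(2(1-\delta)^2)$. Hence $\mu\le(1-\delta)^2/(1+\delta)$ suffices for all connected static networks.

With $\delta=1/4$, every gain in $(0.25,\,0.45]$ thus works over all connected static digraphs. By Lemma 4, each of these gains produces exponential divergence over some periodic network that is connected at every instant.

## VI. Conclusion

We have characterized the discrete-time protocols with identical, diffusively coupled, linear time-invariant nodes that converge over all jointly connected switching digraphs. We have also shown that this property is undecidable, and that no computable bound on the network size suffices to test it. Protocols with nonidentical nodes, time-varying gains, or continuous-time dynamics are not covered by these results.

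## Appendix

A weighted digraph on $\{0,\dots,N\}$ is specified by numbers $a_{ij}\ge0$ with $a_{ii}=0$. It has the edge $(j,i)$ when $a_{ij}>0$. We then say that $j$ is a neighbor of $i$, or that $i$ listens to $j$. The weights are *unit* if every $a_{ij}$ is zero or one. A node is reachable from another if a directed path leads to it from that node, and the digraph is *connected* if every follower is reachable from node $0$. The union of several digraphs contains all their edges. A *switching digraph* is a sequence $\bar{\mathcal G}_{\sigma(t)}$, $t=0,1,\dots$, drawn from a finite set of weighted digraphs on the same nodes.
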